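# On the Best Boundary Correction of a Kernel Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a kernel estimator of a density on $[0,1]$, with a compactly supported symmetric kernel $K$ and a deterministic bandwidth $h$ near the optimal order. The kernel may be non-negative, or of higher order with a Peano kernel of one sign. A boundary correction is any estimator, linear or not, that agrees with the kernel estimator on $[h,1-h]$. We measure a correction by how far its mean integrated squared error can exceed the classical asymptotic formula in a small Sobolev neighbourhood of a density.

We prove that a single boundary kernel, depending only on $K$, minimizes this excess to within $o(1/n)$ among all corrections and at all densities of the Sobolev space simultaneously. The optimal correction is asymptotically unique under the least favourable priors, and the exact price of the boundary is $c\{f(0)+f(1)\}/n$. The optimal kernel solves a convex problem and has unbounded support. Hence every correction that uses only the data within a fixed multiple of $h$ from the endpoints is strictly worse, unless $f(0)=f(1)=0$. For the Epanechnikov kernel $c>0.3$, whereas reflection pays $1/4$ when the end slopes vanish.

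We also find the exact $1/n$ term of the minimax risk over a Sobolev ball among corrections that use only data near the endpoints. Finally, we characterize the boundary kernels of bounded support that can be improved at all densities at once. The local linear kernel is one of them.

**Keywords:** Admissibility; Boundary kernel; Density estimation; Local minimax risk; Reflection.

**AMS Subject Classification:** Primary: 62G07; Secondary: 62C15, 62C20

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $[0,1]$, and consider

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\tag{1.1}$$

where $K$ is a kernel of order $s$ supported by $[-1,1]$. Write $\|\cdot\|$ for the $L^2$ norm. The usual theory of (1.1), including the choice of $h$, rests on approximating the mean integrated squared error (MISE) by

$$\mathrm{AMISE}(f)=\kappa^2h^{2s}\|f^{(s)}\|^2+\frac{\|K\|^2}{nh},\qquad \kappa=\frac1{s!}\int t^sK(t)\,dt.\tag{1.2}$$

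This approximation fails unless (1.1) is repaired on the boundary region $\partial_h=[0,h)\cup(1-h,1]$. The main proposals for doing so are the following.

(i) Reflection (Schuster, 1985).

(ii) Boundary kernels and local linear fitting (Gasser, Müller and Mammitzsch, 1985; Müller, 1991; Jones, 1993; Cheng, Fan and Marron, 1997).

(iii) Transformations and pseudo-data (Marron and Ruppert, 1994; Cowling and Hall, 1996).

(iv) Nonlinear corrections based on pilot estimates (Jones and Foster, 1996; Zhang, Karunamuni and Jones, 1999; Hall and Park, 2002; Karunamuni and Alberts, 2005).

At the optimal bandwidth a successful repair leaves an integrated error of order $1/n$ on $\partial_h$. Successful methods therefore have the same leading MISE and differ in the $1/n$ term. Karunamuni and Alberts (2005) compared six methods by simulating the error on the boundary region, and found that the ranking changes with the shape of $f$. Their work raises two questions. Is some correction best for all shapes? Can a nonlinear correction remove the bias of reflection while keeping its variance?

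The available optimality results do not settle either question. Müller (1991), Zhang and Karunamuni (1998) and Sidorenko and Riedel (2018) optimize within families of kernels restricted by support, smoothness or number of sign changes. Cheng, Fan and Marron (1997) show that local polynomial fitting is asymptotically minimax at an endpoint among linear estimators, but linear minimax estimators at a point can be improved by nonlinear ones (Sacks and Strawderman, 1982). Bertin and Klutchnikoff (2026) treat pointwise rates on general domains. For integrated loss, Pinsker (1980) and Efromovich and Pinsker (1982) give the leading minimax constant, which does not see the boundary. Allard (2025) obtains second-order terms in the Gaussian sequence model. In dimension one, however, the error in that comparison of linear and nonlinear risks exceeds $1/n$.

In this paper we keep (1.1) in the interior and optimize the $1/n$ term over all estimators on $\partial_h$. The criterion is the local maximum of $\mathrm{MISE}-\mathrm{AMISE}$. Under the assumptions of Section 2.1, the answer to the first question is yes. The best correction is linear, needs no pilot estimate, and does not depend on $f$. Under the same criterion, and for the Epanechnikov kernel, the answer to the second question is no.

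Two classical ideas are used. The first, from Pinsker (1980), is that Gaussian priors are least favourable when only second moments matter. The second, from Cohen (1966), is that an asymmetric linear estimator can be improved by rotating its bias; see also Cline (1988) and Buja, Hastie and Tibshirani (1989).

Section 2 gives the construction and the main results. Section 3 applies them to existing methods, and Section 4 contains final remarks. The proofs are in the Appendix.

## 2 Methodology and Main Results

### 2.1 Preliminaries

Let $s\ge2$ be even. Let $K$ be bounded and symmetric, let $[-1,1]$ be the smallest closed interval containing its support, and suppose that

$$\int K=1,\qquad \int t^jK(t)\,dt=0\quad(1\le j<s),\qquad\kappa\ne0.\tag{2.1}$$

Taylor's formula gives $K*u-u=\kappa\,G*u^{(s)}$, where the Peano kernel $G$ is symmetric, is supported by $[-1,1]$, and integrates to one. We assume that

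$$G(t)=\frac1{\kappa\,(s-1)!}\int_{|t|}^1(z-|t|)^{s-1}K(z)\,dz\ \ge 0,\qquad |t|\le1.\tag{2.2}$$

This is automatic when $K\ge0$ and $s=2$. It also holds, for example, for the fourth-order kernel $\frac{15}{32}(3-10t^2+7t^4)$. The bandwidth is deterministic and satisfies

$$nh^{2s}\to\infty,\qquad nh^{2s+2}\to0,\tag{2.3}$$

which includes the optimal order $n^{-1/(2s+1)}$. **Conditions (2.1)–(2.3) are in force throughout.**

Let $\mathcal F$ be the set of densities in the Sobolev space $H^s[0,1]$, with norm given by $\|f\|_{(s)}^2=\|f\|^2+\|f^{(s)}\|^2$. Densities in $\mathcal F$ may vanish anywhere.

A *correction* is any estimator $\hat f$ that equals $f_n$ on $[h,1-h]$. It has *reach* $A\in[1,\infty]$ if its values on $\partial_h$ depend only on the observations within distance $Ah$ of an endpoint. Every correction has reach $\infty$. The *excess* of $\hat f$ at $f$ is

$$\mathcal R_n(\hat f,f)=n\{\mathrm E_f\|\hat f-f\|^2-\mathrm{AMISE}(f)\}.\tag{2.4}$$

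On a circle, where there is no boundary, the kernel estimator has excess at most $-\|f\|^2+o(1)$, with equality for smooth $f$. Anything beyond this is due to the boundary.

### 2.2 A Problem on the Half-Line

A *boundary kernel* is a function $T\in L^2((0,1)\times(0,\infty))$. We identify it with the operator $Tu(x)=\int T(x,y)u(y)\,dy$, so that $\|T\|$ is the Hilbert–Schmidt norm. It has reach $A$ if $T(x,y)=0$ for $y>A$. The corresponding correction $f_T$ is

$$f_T(x)=\frac1{nh}\sum_{i=1}^nT\Big(\frac xh,\frac{X_i}h\Big),\qquad 0\le x<h,$$

with the mirror image on $(1-h,1]$. Let $J$ denote restriction to $(0,1)$, and let $B_T=J-T$ be the bias operator. For $u\in H^s(0,\infty)$ put

$$Q(u)=\kappa^2\int_0^\infty(u^{(s)})^2-\int_1^\infty(K*u-u)^2.\tag{2.5}$$

The first term is the squared bias allowed by (1.2). The second is the amount that (1.1) spends in the interior. Let $\mathcal T_A$ be the set of boundary kernels of reach $A$ that spend no more than what is left:

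$$\|B_Tu\|^2\le Q(u)\qquad\text{for all }u\in H^s(0,\infty).\tag{2.6}$$

**Theorem 2.1.** *For every $A\in[1,\infty]$, the set $\mathcal T_A$ has a unique element $T_A$ of least norm. Put $V_A=\|T_A\|^2$. Then $V_A\downarrow V_\infty$ and $\|T_A-T_\infty\|\to0$ as $A\to\infty$. The kernel $T_\infty$ has unbounded support, so $V_A>V_\infty$ for every finite $A$.*

These objects depend only on $K$ and $A$.

### 2.3 The Proposed Density Estimator

For finite $A$ let $f_A^*=f_{T_A}$. Let $f_\infty^*=f_{T_{A_n}}$, where $A_n\to\infty$ and $A_nh\to0$. Define

$$c_A=V_A-\|K\|^2,\qquad \Psi_A(f)=c_A\{f(0)+f(1)\}-\|f\|^2.\tag{2.7}$$

The following is our main result.

**Theorem 2.2.** *Let $A\in[1,\infty]$.*

*(i) Uniformly on $\|\cdot\|_{(s)}$-bounded subsets of $\mathcal F$,*
$$\mathcal R_n(f^*_A,f)\le\Psi_A(f)+o(1).$$

*(ii) For every $f_0\in\mathcal F$ there are $\delta_n\to0$ and priors $\Pi_n$ on $\{f\in\mathcal F:\|f-f_0\|_{(s)}\le\delta_n\}$ such that every correction $\hat f$ of reach $A$ satisfies*

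$$\int\mathcal R_n(\hat f,f)\,d\Pi_n\ \ge\ \Psi_A(f_0)+\frac n2\int\mathrm E_f\|\hat f-f_A^*\|^2\,d\Pi_n-o(1).\tag{2.8}$$

*The $o(1)$ term does not depend on $\hat f$.*

To read this as a comparison of methods, put

$$\mathcal E(\hat f,f_0)=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \sup_{f\in\mathcal F,\ \|f-f_0\|_{(s)}\le\delta}\mathcal R_n(\hat f,f).$$

Taking $A=\infty$, we obtain for **every** correction $\hat f$ and **every** $f_0\in\mathcal F$

$$\mathcal E(\hat f,f_0)\ \ge\ \mathcal E(f^*_\infty,f_0)=c_\infty\{f_0(0)+f_0(1)\}-\|f_0\|^2.\tag{2.9}$$

The competitor may even be designed with knowledge of $f_0$. By (2.8), a competitor whose Bayes excess under $\Pi_n$ tends to this bound is within $o(1/n)$ of $f_\infty^*$ in integrated mean square under $\Pi_n$. If the competitor has finite reach $A$, then

$$\mathcal E(\hat f,f_0)-\mathcal E(f_\infty^*,f_0)\ \ge\ (V_A-V_\infty)\{f_0(0)+f_0(1)\}.\tag{2.10}$$

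By Theorem 2.1 this is positive unless $f_0$ vanishes at both endpoints.

**Remark.** Replacing $f_A^*$ by its positive part on $\partial_h$ preserves the reach and cannot increase the error. When $K\ge0$, non-negativity therefore costs nothing.

Among corrections that use only data near the endpoints, the same estimator is also optimal for the ordinary minimax criterion. Let $\mathcal F(L)=\{f\in\mathcal F:\|f^{(s)}\|^2\le L\}$.

**Theorem 2.3.** *Let $L>0$. Consider the corrections of a fixed finite reach $A$, or those of reach $A_n$, where $A_n\to A=\infty$ and $A_nh\to0$. Over this class,*

$$\inf_{\hat f}\sup_{f\in\mathcal F(L)}\mathrm E_f\|\hat f-f\|^2=\kappa^2h^{2s}L+\frac{\|K\|^2}{nh}+\frac1n\max_{f\in\mathcal F(L)}\Psi_A(f)+o\Big(\frac1n\Big).$$

*The estimator $f_A^*$ attains this expansion for all $L$ simultaneously.*

### 2.4 Improvement at Every Density

One may also compare two corrections density by density, without reference to (1.2). The next result determines which boundary kernels can be beaten in that sense. Here $T^\top$ denotes the adjoint of $T$.

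**Theorem 2.4.** *Let $T$ have finite reach, and suppose $B_Tp=0$ for all polynomials $p$ of degree less than $s$. Put $N=B_TT^\top$, an operator on $L^2(0,1)$.*

*(i) Suppose $N$ is not a symmetric non-negative operator. Then there is a boundary kernel $T'$ of the same reach, with $\|T'\|<\|T\|$, whose integrated squared bias is at most that of $T$ at every $f\in\mathcal F$. Uniformly on bounded subsets of $\mathcal F$,*

$$\mathcal R_n(f_T,f)-\mathcal R_n(f_{T'},f)\ge(\|T\|^2-\|T'\|^2)\{f(0)+f(1)\}-o(1).$$

*(ii) Suppose $N$ is symmetric and non-negative. Then for every correction $\hat f$, every $f_0\in\mathcal F$ and every $\delta>0$,*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F,\ \|f-f_0\|_{(s)}\le\delta}\{\mathcal R_n(\hat f,f)-\mathcal R_n(f_T,f)\}\ge0 .$$

Thus, if some nonlinear method improves on $f_T$ by a positive multiple of $1/n$ throughout one neighbourhood, then another boundary kernel does so at every density with $f(0)+f(1)>0$.

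## 3 Comparisons and Discussion

In this section $s=2$ and $K\ge0$.

**Generalized reflection.** The transformation of Karunamuni and Alberts (2005) satisfies $\hat g_c(y)\ge y/4$, and their pilot bandwidth is $o(h)$. Applied at both endpoints, their estimator is therefore a correction of reach $8$ for large $n$, and (2.10) shows that it is not optimal. The same conclusion holds for any correction built from compactly supported kernels with bandwidths of order at most $h$ on the original scale.

**The variance of reflection.** Ordinary reflection has $T(x,y)=K(x-y)+K(x+y)$, and

$$\|T\|^2=\int_0^1\{\|K\|^2+(K*K)(2x)\}\,dx=\|K\|^2+\tfrac14 .$$

If $f'(0)=f'(1)=0$, the even periodic extension of $f$ is locally in $H^2$. By (2.2) and Young's inequality, the integrated squared bias is then at most $\kappa^2h^4\|f''\|^2$. Lemma A.1 below gives an excess of at most $\frac14\{f(0)+f(1)\}-\|f\|^2+o(1)$. Generalized reflection aims to keep this performance when the slopes are unknown.

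**Proposition 3.1.** *For the Epanechnikov kernel $K(t)=\frac34(1-t^2)_+$, we have $c_\infty>0.3$.*

By (2.9), no correction of this kernel estimator keeps the constant $1/4$ throughout a neighbourhood of a density with $f(0)+f(1)>0$. This holds however the slopes are estimated.

**Local linear fitting.** Let $K$ be continuous and positive on $(-1,1)$. The local linear boundary kernel is

$$T(x,y)=\{\alpha(x)+\beta(x)(y-x)\}K(y-x),\qquad(\alpha,\beta)=\frac{(m_2,-m_1)}{m_0m_2-m_1^2},$$

where $m_j(x)=\int_{-x}^1t^jK(t)\,dt$. Since $N=JT^\top-TT^\top$, symmetry of $N$ requires $T(x,y)=T(y,x)$ on $(0,1)^2$. Cancel $K(y-x)$ and let $(x,y)\to(0,1)$. This gives $\alpha(0)+\beta(0)=\alpha(1)-\beta(1)=1$. But $\alpha(0)+\beta(0)<0$, because $m_2(0)<m_1(0)$.

Hence Theorem 2.4(i) applies. Another boundary kernel has a smaller MISE than the local linear one, by a positive multiple of $1/n$, at every $f\in\mathcal F$ with $f(0)+f(1)>0$. This does not conflict with Cheng, Fan and Marron (1997), whose criterion is the maximal error at a single point.

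## 4 Final Remarks

Because the constraint (2.6) involves neither $f$, $n$ nor $h$, one boundary kernel serves for all shapes. The density enters only through the local noise level $f(0)$, which multiplies the objective $\|T\|^2$ without moving its minimizer.

The results have limits. We have no closed form for $T_A$ and have not computed it numerically. Every kernel satisfying (2.6) gives an upper bound for $V_A$, and Lemma A.2 gives lower bounds that approach it. The domination in (2.9) concerns the local maximum of the excess, not the MISE at each single density. The estimator need not integrate exactly to one. We make no claim for data-driven bandwidths, or for Theorem 2.3 without its restriction on the reach.

## A Appendix

We first record some properties of $Q$. Let $v=u^{(s)}$, extended by zero to the real line. Then

$$Q(u)=\kappa^2\Big\{\|v\|^2-\int_1^\infty(G*v)^2\Big\}.\tag{A.1}$$

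Jensen's inequality gives $(G*v)^2\le G*v^2$. Also $\int_1^\infty G(x-y)\,dx$ is at most $1$ for all $y$, and at most $1/2$ for $y\le1$. This proves the first inequality below, and Parseval's identity proves the second:

$$Q(u)\ge\frac{\kappa^2}2\int_0^1v^2,\qquad Q(u)\ge\frac{\kappa^2}{2\pi}\int(1-\hat G^2)|\hat v|^2 .\tag{A.2}$$

The second is an equality if $u$ vanishes on $(0,2)$. Since $G$ is a symmetric, compactly supported probability density, $1-\hat G(\omega)^2$ lies between two positive multiples of $\min(1,\omega^2)$.

Let $P_D$, $D\ge s$, be the orthogonal projection of $L^2(0,1)$ onto the polynomials of degree less than $D$. Since $s$-fold integration is a compact operator, (A.2) gives

$$\|(I-P_D)Ju\|^2\le\varepsilon_DQ(u),\qquad\varepsilon_D\to0.\tag{A.3}$$

Fix $S=P_DJ$ with $\varepsilon_D\le1/4$. This is a boundary kernel of reach $1$. The triangle inequality yields the following *repair rule* for $0\le\varepsilon\le1/2$ and $T$ of reach $A$:

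$$\|B_Tu\|\le(1+\varepsilon)\sqrt{Q(u)}\ \text{ for all }u\quad\Longrightarrow\quad(1-2\varepsilon)T+2\varepsilon S\in\mathcal T_A.\tag{A.4}$$

Finally, suppose $u^{(s)}\in L^2$ has compact support, so that $u$ is eventually a polynomial of degree less than $s$. Multiplying $u$ by a smooth cutoff at scale $M$ changes $u^{(s)}$ by $O(M^{-1/2})$ in $L^2$. Hence, for $T$ of finite reach, (2.6) extends to such $u$, with $Q$ given by (A.1). Taking $u=1$ shows that $T=0$ violates (2.6).

**Proof of Theorem 2.1**

The set $\mathcal T_A$ is closed and convex and contains $S$. It therefore has a unique element of least norm. Also $V_A$ is non-increasing, and the projection inequality gives $\|T_A-T_\infty\|^2\le V_A-V_\infty$. Write $T=T_\infty$, and let $g\otimes w$ denote the kernel $g(x)w(y)$.

*Convergence.* We have $P_DT=\sum_{j<D}g_j\otimes w_j$, where the $g_j$ are orthonormal polynomials and $w_j=T^\top g_j$. Clearly $\|P_DT\|\le\|T\|$, and by (A.3),

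$$\|(J-P_DT)u\|^2=\|P_DB_Tu\|^2+\|(I-P_D)Ju\|^2\le(1+\varepsilon_D)Q(u).$$

For $u\in C_c^\infty(2,\infty)$, the equality case of (A.2) gives

$$|\langle w_j,u\rangle|=|\langle g_j,B_Tu\rangle|\le\sqrt{Q(u)}\le C\|u^{(s+1)}\|.$$

By the Riesz representation theorem, $w_j=a_j^{(s+1)}$ on $(2,\infty)$ for some $a_j\in L^2(2,\infty)$. As $w_j\in L^2$, we have $a_j\in H^{s+1}(2,\infty)$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $M>2$ put $a_{jM}=\chi(\cdot-M)a_j$. Then $a_{jM}\to0$ in $H^{s+1}$ as $M\to\infty$. For all $u\in H^s(0,\infty)$, integration by parts and the second inequality in (A.2) give

$$|\langle a_{jM}^{(s+1)},u\rangle|=|\langle a_{jM}',u^{(s)}\rangle|\le C\|a_{jM}\|_{H^1}\sqrt{Q(u)}.$$

The kernel $T'=\sum_{j<D}g_j\otimes(w_j-a_{jM}^{(s+1)})$ has reach $M+1$. As $M\to\infty$ it tends to $P_DT$, and

$$\|B_{T'}u\|\le\{\sqrt{1+\varepsilon_D}+o(1)\}\sqrt{Q(u)}$$

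uniformly in $u$. Apply (A.4), let $M\to\infty$, and then let $D\to\infty$. This gives $\lim_AV_A\le V_\infty$.

*Unbounded support.* Suppose $T$ has finite reach, and let $a\ge1$ be its least reach. Take $p\in C_c^\infty(a,\infty)$, $p\neq0$. By (A.2) we may scale it so that $Q(p)=1$. For $w\in L^2(0,\infty)$, extended by zero, write $r_w=1_{(1,\infty)}(K*w-w)$. The bilinear form associated with $Q$ satisfies

$$Q(u,p)=\langle u,\ell\rangle,\qquad \ell=\kappa^2p^{(2s)}-(K*r_p-r_p)\in L^2(0,\infty).$$

Since $B_Tp=0$, applying (2.6) to $u-Q(u,p)p$ gives $\|B_Tu\|^2\le Q(u)-\langle u,\ell\rangle^2$. For $g\in L^2(0,1)$ and real $\varepsilon$, the Cauchy–Schwarz inequality then gives

$$\|B_{T+\varepsilon g\otimes\ell}\,u\|\le\|B_Tu\|+|\varepsilon|\,\|g\|\,|\langle u,\ell\rangle|\le(1+\varepsilon^2\|g\|^2)^{1/2}\sqrt{Q(u)}.$$

By (A.4), $T+\varepsilon g\otimes\ell$ is within $O(\varepsilon^2)$ of $\mathcal T_\infty$. Minimality of $\|T\|$ forces $\langle T,g\otimes\ell\rangle=0$.

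Thus $w=T^\top g$ is orthogonal to $\ell$. Since $w$ vanishes beyond $a$, and $K$ is symmetric, this reads $\langle K*r_w-r_w,p\rangle=0$. As $p$ is arbitrary,

$$K*r_w-r_w=0\quad\text{on }(a,\infty).\tag{A.5}$$

The theorem of Titchmarsh (1926) states that, for nonzero compactly supported integrable functions, the right endpoint of the support of a convolution is the sum of the right endpoints. Suppose $w\neq0$, and let its support end at $b>0$. Then the support of $r_w$ ends at $b+1$, and that of $K*r_w-r_w$ ends at $b+2$. By (A.5), $b\le a-2$.

This holds for every $g$ with $T^\top g\ne0$, and $T\ne0$. Hence $a>2$ and $T$ has reach $\max(1,a-2)<a$, a contradiction. Uniqueness of $T_\infty$ now gives $V_A>V_\infty$ for finite $A$. ∎

**Lemma A.1.** *Uniformly on bounded subsets of $\mathcal F$,*

$$n\int_h^{1-h}\operatorname{Var}f_n=\frac{\|K\|^2}h-\|K\|^2\{f(0)+f(1)\}-\|f\|^2+o(1),$$

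*and, for $T$ of reach $A$ with $Ah\le1/2$,*

$$n\int_{\partial_h}\operatorname{Var}f_T=\|T\|^2\{f(0)+f(1)+O(Ah)\}.$$

*Proof.* On such subsets $f$ and $f'$ are uniformly bounded. The first integral equals

$$\frac1h\int K^2(t)\int_{h(1-t)}^{1-h(1+t)}f(y)\,dy\,dt-\int_h^{1-h}(\mathrm Ef_n)^2 .$$

The inner integral is $1-h(1-t)f(0)-h(1+t)f(1)+O(h^2)$, and $K^2$ is symmetric. The last term tends to $\|f\|^2$. For the second claim, the interval $[0,h)$ contributes

$$\iint T^2(x,y)f(hy)\,dy\,dx-h\|Tf(h\,\cdot)\|^2=\|T\|^2\{f(0)+O(Ah)\},$$

and the other endpoint is symmetric. ∎

**Proof of Theorem 2.2(i)**

Let $T\in\mathcal T_A$ with $A$ finite. Put $m=1/h$, and suppose $m>6$ and $A\le m/3$. Let $u(y)=f(hy)$, $\check u(y)=u(m-y)$ and $v=u^{(s)}$ on $[0,m]$. The integrated squared bias of $f_T$ is

$$h\Big\{\|B_Tu\|^2+\|B_T\check u\|^2+\kappa^2\int_1^{m-1}(G*v)^2\Big\}.\tag{A.6}$$

We separate the two endpoints by the IMS localization device (Cycon et al., 1987). Choose $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$ and Lipschitz constants $O(1/m)$, such that $\chi_1=1$ on $[0,m/3]$ and $\chi_1=0$ on $[2m/3,\infty)$.

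Apply the extended form of (2.6) to the function that agrees with $u$ on $[0,m/3]$ and has $s$th derivative $\chi_1v$. Do the same at the other endpoint with $\chi_2v$. Adding the two inequalities gives

$$\|B_Tu\|^2+\|B_T\check u\|^2\le\kappa^2\Big\{\|v\|^2-\sum_{i=1}^2\int_1^{m-1}(G*(\chi_iv))^2\Big\}.$$

At each $x\in(1,m-1)$,

$$(G*v)^2-\sum_i(G*(\chi_iv))^2=\frac12\iint G(x-y)G(x-z)v(y)v(z)\sum_i\{\chi_i(y)-\chi_i(z)\}^2\,dy\,dz ,$$

which is at most $Cm^{-2}(G*v^2)(x)$. Since $\|v\|^2=h^{2s-1}\|f^{(s)}\|^2$, the quantity (A.6) is at most

$$\kappa^2h^{2s}(1+Ch^2)\|f^{(s)}\|^2,$$

with $C$ independent of $T$ and $A$. Lemma A.1 and $nh^{2s+2}\to0$ prove the claim for finite $A$. For $A=\infty$, use also $V_{A_n}\to V_\infty$ and $A_nh\to0$. ∎

The lower bounds need two lemmas. Let $q$ be any continuous non-negative quadratic form on $H^s(0,\infty)$. Let $V_A(q)$ be the infimum of $\|T\|^2$ over kernels of reach $A$ with $\|B_Tu\|^2\le q(u)$ for all $u$, and assume that it is finite. Thus $V_A(Q)=V_A$.

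Let $\mathcal D$ be the set of smooth functions on $[0,\infty)$ with bounded support and integral zero. It is dense in $H^s(0,\infty)$, because the integral of a function can be removed by subtracting a multiple of a bump $M^{-1}\psi(\cdot/M)$, whose norm is $O(M^{-1/2})$.

**Lemma A.2.** *For every $\eta>0$ there are $u_1,\dots,u_k\in\mathcal D$ such that, with $\Gamma_a=(\int_0^au_iu_j)_{i,j\le k}$,*

$$\operatorname{tr}\{\Gamma_1(I+\Gamma_A)^{-1}\}-\sum_iq(u_i)\ge V_A(q)-\eta .$$

*For every finite family the left side is at most $V_A(q)$.*

*Proof.* For a finite family $\tau=(u_i)$ in $\mathcal D$ and a kernel $T$ of reach $A$, put

$$\mathcal L(T,\tau)=\|T\|^2+\sum_i\{\|B_Tu_i\|^2-q(u_i)\}.$$

Minimizing over $T(x,\cdot)\in L^2(0,A)$ for each $x$ is a ridge regression. With $\mathbf u=(u_1,\dots,u_k)^\top$,

$$\min_{w\in L^2(0,A)}\Big\{\|w\|^2+\sum_i(u_i(x)-\langle w,u_i\rangle)^2\Big\}=\mathbf u(x)^\top(I+\Gamma_A)^{-1}\mathbf u(x).$$

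Integrating over $x\in(0,1)$ shows that the left side in the lemma equals $\inf_T\mathcal L(T,\tau)$.

By scaling and density, $\sup_\tau\mathcal L(T,\tau)$ equals $\|T\|^2$ if $T$ satisfies the constraint, and is infinite otherwise. This proves the last assertion.

Put $z=V_A(q)-\eta$. The sets $\{T:\mathcal L(T,\tau)\le z\}$ are bounded, closed and convex, hence weakly compact, and their intersection is empty. So there are $\tau_1,\dots,\tau_r$ with $\max_j\mathcal L(T,\tau_j)>z$ for all $T$. The convex set

$$\{x\in\mathbb R^r:\text{ for some }T,\ x_j\ge\mathcal L(T,\tau_j)\text{ for all }j\}$$

is therefore disjoint from $(-\infty,z)^r$. A separating hyperplane gives probability weights $\lambda_j$ with $\sum_j\lambda_j\mathcal L(T,\tau_j)\ge z$ for all $T$. This sum is $\mathcal L(T,\tau)$ for the family obtained by joining the families $\sqrt{\lambda_j}\,\tau_j$. ∎

Call a density *regular* if it is smooth and positive on $[0,1]$ and is a polynomial of degree less than $s$ near each endpoint. Regular densities are dense in $\mathcal F$. To see this, mix a given density with the uniform one, approximate its $s$th derivative in $L^2$ by a function in $C_c^\infty(0,1)$, integrate, and normalize.

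**Lemma A.3.** *Let $f_1$ be regular and $\eta>0$. There are $u_1,\dots,u_k\in\mathcal D$ and a compactly supported law for $(\theta,\theta')\in\mathbb R^{2k}$, not depending on $n$, with the following property. Put $u_\theta=\sum_i\theta_iu_i$ and*

$$f(x)=f_1(x)+\Big(\frac{f_1(0)}{nh}\Big)^{1/2}u_\theta\Big(\frac xh\Big)+\Big(\frac{f_1(1)}{nh}\Big)^{1/2}u_{\theta'}\Big(\frac{1-x}h\Big).\tag{A.7}$$

*Then, uniformly over corrections $\hat f$ of reach $A$,*

$$n\,\mathrm E\int_{\partial_h}(\hat f-f)^2\ge\mathrm E\{f_1(0)q(u_\theta)+f_1(1)q(u_{\theta'})\}+\{f_1(0)+f_1(1)\}\{V_A(q)-\eta\}-o(1),$$

*where the expectation includes the prior.*

*Proof.* Take the $u_i$ from Lemma A.2 with $\eta/2$ in place of $\eta$. Let the coordinates of $(\theta,\theta')$ be independent, with a common smooth, symmetric, compactly supported density of variance $\sigma^2$ and Fisher information $\iota$. By smoothly truncating the standard normal density, both $\sigma^2$ and $\iota$ can be made as close to $1$ as we wish.

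For large $n$, (A.7) is a positive density. Since $nh^{2s}\to\infty$, it converges to $f_1$ in $\|\cdot\|_{(s)}$, uniformly on the support of the prior.

Condition on $\theta'$. If $A=\infty$, the Fisher information of the sample about $\theta$ has entries

$$\int_0^\infty u_i(y)u_j(y)\frac{f_1(0)}{f(hy)}\,dy .$$

If $A<\infty$, the estimator on $\partial_h$ is a function of the sample in which all observations in $(Ah,1-Ah)$ are replaced by one symbol. The integral is then over $(0,A)$. The probability of the symbol tends to one and has gradient $O((h/n)^{1/2})$, so it adds $O(h)$ to the information. In both cases the information matrix $\mathcal I_n(\theta)$ tends uniformly to $\Gamma_A$.

The van Trees inequality (Gill and Levit, 1995) states that, in such a smooth model, every statistic $\hat t$ and every vector $a$ satisfy

$$\mathrm E(\hat t-a^\top\theta)^2\ge a^\top\{\mathrm E\,\mathcal I_n(\theta)+\iota I\}^{-1}a .$$

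Apply it with $a=\mathbf u(y)$ and $\hat t=\{nh/f_1(0)\}^{1/2}(\hat f-f_1)(hy)$, and integrate over $y\in(0,1)$. We obtain

$$n\,\mathrm E\int_0^h(\hat f-f)^2\ge f_1(0)\operatorname{tr}\{\Gamma_1(\iota I+\Gamma_A)^{-1}\}-o(1).$$

Also $\mathrm E\,q(u_\theta)=\sigma^2\sum_iq(u_i)$. Choose $\sigma^2$ and $\iota$ close enough to $1$, use Lemma A.2, and add the corresponding bound at the other endpoint. ∎

**Proof of Theorem 2.2(ii)**

Use Lemma A.3 with $q=Q$. For large $n$, the $s$th derivatives of the three terms in (A.7) have supports at distance more than $2h$ from each other. Put $G_h=h^{-1}G(\cdot/h)$ and $\varphi=f_1^{(s)}\in C_c^\infty(0,1)$. Parseval's identity gives $0\le\|\varphi\|^2-\|G_h*\varphi\|^2\le Ch^2\|\varphi'\|^2$. Rescaling the other two terms, we obtain

$$n\kappa^2h^{2s}\|f^{(s)}\|^2-n\int_h^{1-h}(\mathrm E_ff_n-f)^2=f_1(0)Q(u_\theta)+f_1(1)Q(u_{\theta'})+O(nh^{2s+2}).\tag{A.8}$$

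Combine (A.8) with Lemmas A.1 and A.3. The terms involving $Q$ cancel. Hence the average of $\mathcal R_n(\hat f,f)$ under the prior is at least

$$\Psi_A(f_1)-\eta\{f_1(0)+f_1(1)\}-o(1),\tag{A.9}$$

uniformly in $\hat f$. Let $f_1\to f_0$ and $\eta\to0$ slowly enough with $n$. This yields $\delta_n\to0$ and priors $\Pi_n$ with

$$\inf_{\hat f}\int\mathcal R_n(\hat f,f)\,d\Pi_n\ge\Psi_A(f_0)-o(1).\tag{A.10}$$

By part (i), $\int\mathcal R_n(f_A^*,f)\,d\Pi_n\le\Psi_A(f_0)+o(1)$. The estimator $\bar f=(\hat f+f_A^*)/2$ is a correction of reach $A$, and the parallelogram identity gives

$$\mathcal R_n(\hat f,f)=2\mathcal R_n(\bar f,f)-\mathcal R_n(f_A^*,f)+\frac n2\mathrm E_f\|\hat f-f_A^*\|^2 .$$

Integrating, and applying (A.10) to $\bar f$, proves (2.8). ∎

**Proof of Theorem 2.3**

The set $\mathcal F(L)$ is bounded in $H^s$ and compact in $C[0,1]$. So the maximum of $\Psi_A$ exists, and Theorem 2.2(i) gives the upper bound.

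For the lower bound, choose a regular $f_1$ with $\|f_1^{(s)}\|^2<L$ and $\Psi_A(f_1)$ within $\eta$ of the maximum. Choose $\psi\in C_c^\infty(0,1)$ with

$$\int\psi=0,\qquad\|\psi^{(s)}\|=1,\qquad\|\psi\|_\infty\le\eta,\qquad 2\sqrt L\,\|\psi\|_\infty<\tfrac12\min f_1 .$$

A suitably scaled derivative of a rapidly oscillating bump has these properties. Add $t\psi$ to the density (A.7), where $t=t(\theta,\theta')\in[0,2\sqrt L]$ is chosen so that the resulting density has $\|f^{(s)}\|^2=L$. This is possible for large $n$, since that quantity is below $L$ at $t=0$ and at least $L$ at $t=2\sqrt L$.

For large $n$, the added term changes neither $f$ on $\partial_h$ nor the law of the data that the correction uses there. Lemma A.3 therefore still applies. So does (A.8), because the functions $(f_1+t\psi)^{(s)}$ are bounded in $C^1$ and are supported in a fixed compact subset of $(0,1)$. The term $\|f\|^2$ changes by $O(\eta)$.

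As in (A.9), the average excess is at least $\max_{\mathcal F(L)}\Psi_A-O(\eta)-o(1)$. On the support of this prior, $\mathrm{AMISE}(f)=\kappa^2h^{2s}L+\|K\|^2/(nh)$ exactly. Let $\eta\to0$. ∎

**Proof of Theorem 2.4**

(i) Let $W$ be a finite-rank operator on $L^2(0,1)$ with $\langle Wg,g\rangle\ge0$ for all $g$. Then $U=e^{-\varepsilon W}$ is a contraction for $\varepsilon>0$. The operator $T'=T+(I-U)B_T$ is a boundary kernel of the same reach, and $B_{T'}=UB_T$. Hence its integrated squared bias is never larger than that of $T$. Moreover,

$$\|T'\|^2=\|T\|^2+2\varepsilon\operatorname{tr}(WN)+O(\varepsilon^2).$$

If $N$ is not symmetric, some skew-symmetric $W$ of rank two has $\operatorname{tr}(WN)<0$. If $\langle Ng,g\rangle<0$ for some $g$, take $W=g\otimes g$. In either case $\|T'\|<\|T\|$ for small $\varepsilon$, and Lemma A.1 completes the proof.

(ii) Put $q(u)=\|B_Tu\|^2$. We claim that $V_\infty(q)=\|T\|^2$. Suppose $\|B_{T'}u\|\le\|B_Tu\|$ on $H^s$, and hence on $L^2$. Then $B_{T'}=UB_T$ for a contraction $U$ of $L^2(0,1)$, so $T'-T=(I-U)B_T$. Let $(e_i)$ be an orthonormal eigenbasis of the compact operator $N$, with eigenvalues $\nu_i\ge0$. Then

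$$\langle T'-T,T\rangle=\operatorname{tr}\{(I-U)N\}=\sum_i\nu_i\langle(I-U)e_i,e_i\rangle\ge0 .$$

Thus $\|T'\|\ge\|T\|$, which proves the claim.

Choose a regular $f_1$ within $\delta/2$ of $f_0$, and apply Lemma A.3 with this $q$ and $A=\infty$. Since $T$ reproduces polynomials of degree less than $s$, Lemma A.1 gives, for the densities (A.7),

$$n\,\mathrm E_f\int_{\partial_h}(f_T-f)^2=f_1(0)q(u_\theta)+f_1(1)q(u_{\theta'})+\{f_1(0)+f_1(1)\}\|T\|^2+o(1).$$

The estimators $\hat f$ and $f_T$ agree outside $\partial_h$. So the average of $\mathcal R_n(\hat f,f)-\mathcal R_n(f_T,f)$ is at least $-\eta\{f_1(0)+f_1(1)\}-o(1)$. Let $\eta\to0$. ∎

**Proof of Proposition 3.1**

Here $\kappa=1/10$ and $\|K\|^2=3/5$. For nonzero orthogonal $u_1,u_2\in H^2(0,\infty)$, Bessel's inequality and (2.6) give

$$V_\infty\ge\sum_{i=1}^2\frac{\big(\|Ju_i\|-\sqrt{Q(u_i)}\big)_+^2}{\|u_i\|^2}.\tag{A.11}$$

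Let $p_j(x)=(j-x)_+^2/2$, and take $u_1=p_2-p_1$ and $u_2=67p_1+125p_2-50p_3$. The inner products of $u_1$ with $p_1,p_2,p_3$ are $25/120$, $161/120$ and $436/120$, so $u_1\perp u_2$. Direct integration gives

$$\|u_1\|^2=\tfrac{17}{15},\qquad\|Ju_1\|^2=\tfrac{13}{12},\qquad\|u_2\|^2=\tfrac{35248}{15},\qquad\|Ju_2\|^2=\tfrac{47867}{60}.$$

By (2.5), $Q(u_2)\le\kappa^2\|u_2''\|^2=282.89$.

To bound $Q(u_1)$, let $Y,Y'$ be independent with density $G$. For $0\le t\le1$,

$$\bar G(t)=\mathrm P(Y>t)=\tfrac18(1-t)^4(4+t),\qquad\int_0^1\bar G=\tfrac5{48},\qquad\int_0^1\bar G^2=\tfrac{185}{6336}.$$

With $v=u_1''=1_{[1,2]}$ we have

$$\|G*v\|^2=\mathrm E(1-|Y-Y'|)_+\ge1-4\int_0^1\bar G(1-\bar G),\qquad\int_{-\infty}^1(G*v)^2\le\int_0^1\bar G^2 .$$

Hence (A.1) gives $Q(u_1)\le\kappa^2\big(\frac5{12}-\frac{555}{6336}\big)<\frac1{300}$. The two terms of (A.11) therefore exceed $0.852$ and $0.055$. So $V_\infty>0.9$ and $c_\infty>0.3$. ∎
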